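# ϕ-DIVERGENCES AND DEFICIENCY BEYOND BINARY MODELS

Claude

*Autonomous unpublished manuscript*

For binary models, Le Cam's deficiency is the largest difference of normalized ϕ-divergences. This paper determines the models with a finite parameter set to which this statement extends when the divergences are taken between mixtures. Fix such a model $\mathcal M$. Let δ be its one-sided deficiency with respect to a model $\mathcal N$, and let ε be the largest excess of a normalized divergence in $\mathcal N$ over its counterpart in $\mathcal M$. Then δ = ε for every $\mathcal N$ if and only if the nonsingular pairs of distributions in $\mathcal M$ form a disjoint union of stars. The implication ε = 0 ⇒ δ = 0 holds for every $\mathcal N$ if and only if each minimal linear relation among the likelihood vectors of $\mathcal M$ has at most two terms on either side. In that case $\delta\le c\,\varepsilon^{2/3}$ with $c$ depending on $\mathcal M$, and for three or more parameters the exponent cannot be improved in general. A linear bound holds if and only if, in addition, the convex hull of the likelihood vectors is a polytope.

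*Keywords:* divergences, deficiency, Blackwell sufficiency, convex order, split decomposition

*Classification:* 62B15, 62B10, 60E15, 52B40

## 1. INTRODUCTION

Csiszár [6] and Ali and Silvey [1] attached to a convex function ϕ on $(0,\infty)$ the divergence $D_\phi(P,Q)=\int q\,\phi(p/q)$, where $p,q$ are densities of $P,Q$ and the usual conventions apply at their zeros. Liese and Vajda [15] and Liese [14] established, for arbitrary convex ϕ, the spectral representation

$$D_\phi(P,Q)-\phi(1)=\int_{(0,1)}B_\pi(P,Q)\,\gamma_\phi(\mathrm d\pi),\qquad B_\pi(P,Q)=\pi\wedge(1-\pi)-\int(\pi p)\wedge((1-\pi)q). \tag{1.1}$$

The measure $\gamma_\phi$ has total mass $\int(1+t)\,\mathrm dD^+\phi(t)$, where $D^+\phi$ is the right derivative. We call ϕ *normalized* if this mass is one.

By Theorem 4.2 of [14], the Le Cam distance of two binary models is the largest absolute difference of their normalized ϕ-divergences. The theorem rests on the fact, due to Blackwell [4] and Torgersen [19], that testing problems suffice for the comparison of binary models. For three or more parameters this fails in general, see Torgersen [20] and Dahl [7].

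Some sufficient conditions are known. Testing problems suffice if the dominating model has linearly independent likelihood vectors; see Liu [16] for a recent study of such models. In the language of matrix majorization, Bhandari [3] gave a condition that covers finitely many points in convex position in a plane; see also Martínez Pería, Massey and Silvestre [17]. Guéant [8] treats the analogous question for the convex order of Gaussian mixtures. We know of no earlier condition on the dominating model that is both necessary and sufficient.

The present paper gives such conditions for all finite parameter sets. Let $\delta(\mathcal M,\mathcal N)$ be the one-sided deficiency. Let $\varepsilon(\mathcal M,\mathcal N)$ be the largest excess of a normalized divergence between two mixtures in $\mathcal N$ over the same divergence in $\mathcal M$. One always has ε ≤ δ. For fixed $\mathcal M$ we obtain the following equivalences, in which $c$ may depend on $\mathcal M$.

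| Statement for every $\mathcal N$ | Equivalent condition on $\mathcal M$ | Theorem |
|---|---|---|
| $\varepsilon=0\Rightarrow\delta=0$ | circuit condition (Definition 2.2) | 4.1 |
| $\delta\le c\,\varepsilon^{2/3}$ | circuit condition | 4.1 |
| $\delta\le c\,\varepsilon$ | circuit condition, and the convex hull of the likelihood vectors is a polytope | 4.2 |
| $\delta=\varepsilon$ | the nonsingular pairs form a disjoint union of stars | 5.2 |

Every binary model satisfies the last condition, so Theorem 5.2 contains the deficiency formula of [14]. Lemma 3.2 lists all sets of likelihood vectors that satisfy the circuit condition. For example, it holds for any three members of a one-parameter exponential family, and it fails for four normal distributions with distinct means and a common variance.

The main tool is a representation of convex envelopes as sums of functions that are bent along a single hyperplane. This is the split decomposition of Bandelt and Dress [2], Hirai [11], and Herrmann and Joswig [9]. The polytopes for which it has no remainder were classified in [10]. Padrol [18, Proposition 8.13] showed that totally splittable point configurations satisfy the circuit condition. We need infinite sets, points that are not extreme, and bounds on the weights, so the geometric statements are proved here in the required form.

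## 2. ϕ-DIVERGENCES OF MIXTURES AND STANDARD MEASURES

Let $\Theta=\{1,\dots,k\}$, $k\ge2$, and let $\mathcal M=(\mathcal X,\mathfrak A,(P_\theta)_{\theta\in\Theta})$ and $\mathcal N=(\mathcal Y,\mathfrak B,(Q_\theta)_{\theta\in\Theta})$ be models on standard Borel spaces. With $\|P-Q\|=\int|p-q|$, put

$$\delta(\mathcal M,\mathcal N)=\inf_K\max_\theta\tfrac12\|Q_\theta-KP_\theta\|,\qquad \Delta(\mathcal M,\mathcal N)=\max(\delta(\mathcal M,\mathcal N),\delta(\mathcal N,\mathcal M)),$$

where $K$ runs over the stochastic kernels. The factor ½ is absent in [14], but with this norm it is needed for the formula stated there.

For a prior Π write $P\Pi=\sum_\theta\Pi(\theta)P_\theta$. Let $\mathcal F$ be any class of normalized convex functions that contains, up to affine terms, all functions $(\pi t-(1-\pi))^+$, $0<\pi<1$. Define

$$\varepsilon(\mathcal M,\mathcal N)=\sup_{\Pi_1,\Pi_2}\ \sup_{\phi\in\mathcal F}\big[D_\phi(Q\Pi_1,Q\Pi_2)-D_\phi(P\Pi_1,P\Pi_2)\big].$$

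We denote by $|\cdot|$ the Euclidean norm, by $|\cdot|_1$ and $|\cdot|_\infty$ the sum and maximum norms, and by $\Sigma_k\subset\mathbb R^k$ the probability simplex. For a finite measure κ on $\Sigma_k$ put $m(\kappa)=\int x\,\kappa(\mathrm dx)$.

The *standard measure* μ of $\mathcal M$ is the image of $R=\sum_\theta P_\theta$ under $(\mathrm dP_\theta/\mathrm dR)_\theta$. It is concentrated on $\Sigma_k$ and satisfies $m(\mu)=\mathbf 1=(1,\dots,1)$. Conversely, any such μ is the standard measure of the model $P_\theta(\mathrm dx)=x_\theta\,\mu(\mathrm dx)$. The points of the closed support $S$ of μ are the *likelihood vectors* of $\mathcal M$. The standard measure of $\mathcal N$ is denoted by ν. The set

$$Z=\{m(\kappa):0\le\kappa\le\mu\}$$

consists of the power functions of all tests in $\mathcal M$. It is compact and convex, it contains 0, and $Z=\mathbf 1-Z$.

For $a_1,\dots,a_n\in\mathbb R^k$ set

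$$f(x)=\max_i a_i\cdot x,\qquad \omega(f)=\sum_\theta\Big(\max_i a_{i\theta}-\min_i a_{i\theta}\Big). \tag{2.1}$$

We use the randomization theorem in the following form, see Le Cam [13] and Torgersen [19], [20]. The infimum defining δ is attained, and $\delta(\mathcal M,\mathcal N)$ is the smallest number $\delta\ge0$ such that

$$\int f\,\mathrm d(\nu-\mu)\le\delta\,\omega(f)\quad\text{for all } f \text{ in (2.1)}. \tag{2.2}$$

**Lemma 2.1.** With $Q(B)=(Q_\theta(B))_\theta$,

$$\varepsilon(\mathcal M,\mathcal N)=\sup_{|a|_1\le1}\int(a\cdot x)^+\,\mathrm d(\nu-\mu)=\sup_{B\in\mathfrak B}\operatorname{dist}_\infty(Q(B),Z)\le\delta(\mathcal M,\mathcal N).$$

*Proof.* By (1.1), ε is the supremum of $B_\pi(Q\Pi_1,Q\Pi_2)-B_\pi(P\Pi_1,P\Pi_2)$. This difference equals $\int(a\cdot x)^+\mathrm d(\nu-\mu)$ for $a=\pi\Pi_1-(1-\pi)\Pi_2$, and these vectors are dense in $\{|a|_1\le1\}$.

The support function of $Z$ is $\int(a\cdot x)^+\mathrm d\mu$, while $\sup_B a\cdot Q(B)=\int(a\cdot x)^+\mathrm d\nu$. This gives the second equality. The inequality follows from (2.2). □

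Linear functions have the same integral under μ and ν. Therefore

$$g(x)=b_0\cdot x+\sum_{j\ge1}(b_j\cdot x)^+\quad\Longrightarrow\quad\int g\,\mathrm d(\nu-\mu)\le\varepsilon(\mathcal M,\mathcal N)\sum_{j\ge1}|b_j|_1. \tag{2.3}$$

Nonnegative vectors $z_1,z_2,z_3$ with sum $\mathbf 1$ define a *three-point model* by $Q(\{i\})=z_i$. For such a model,

$$\varepsilon(\mathcal M,\mathcal N)=\max_i\operatorname{dist}_\infty(z_i,Z),\qquad\int f\,\mathrm d\nu=\sum_i f(z_i). \tag{2.4}$$

A *circuit* is a minimal linearly dependent subset of $\Sigma_k$. It carries a relation

$$\alpha_1u_1+\dots+\alpha_pu_p=\beta_1v_1+\dots+\beta_qv_q,\qquad\alpha_i,\beta_j>0, \tag{2.5}$$

which is unique up to a factor and the order of the sides. Neither side is empty.

**Definition 2.2.** A subset of $\Sigma_k$ satisfies the *circuit condition* if $p\le2$ and $q\le2$ for every circuit contained in it.

We shall repeatedly use the following fact. If $r+1$ vectors have rank $r$, then those which occur in their unique linear relation form a circuit.

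## 3. SPECTRAL REPRESENTATION OF CONVEX ENVELOPES

For a finite set $T\subset\Sigma_k$ let $\operatorname{cone}T$ be the convex cone it generates. The envelope of $w:T\to\mathbb R$ is

$$\widehat w(x)=\min\Big\{\sum_{s\in T}c_sw(s):c_s\ge0,\ \sum_{s\in T}c_ss=x\Big\},\qquad x\in\operatorname{cone}T.$$

By linear programming duality it is a maximum of finitely many linear functions.

**Theorem 3.1.** If the finite set $T$ satisfies the circuit condition, then for every $w$ there are $b_0,\dots,b_n\in\operatorname{span}T$ with

$$\widehat w(x)=b_0\cdot x+\sum_{j=1}^n(b_j\cdot x)^+,\qquad x\in\operatorname{cone}T.$$

*Proof.* Work in $V=\operatorname{span}T$, of dimension $r$. We use induction on the number of maximal cones on which $\widehat w$ is linear. If there is only one, nothing is to be proved.

Otherwise two of them, with linear forms $b$ and $b'$, meet in a cone of dimension $r-1$. Put $a=b'-b$ and $H=\{x\in V:a\cdot x=0\}$. Both $b$ and $b'$ are bounded above by $w$ on $T$. Hence an optimal representation of a point in the intersection of the two cones uses only points $s$ with $b\cdot s=b'\cdot s=w(s)$. Thus $H$ has a basis $\sigma\subset T$ of such points.

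Let $u,v\in T$ with $a\cdot u>0>a\cdot v$, and put $\alpha=1/(a\cdot u)$, $\beta=-1/(a\cdot v)$. Then

$$\alpha u+\beta v=\sum_{s\in\sigma}c_ss \tag{3.1}$$

is the relation of a circuit. A negative $c_s$ would put a third point on the side of $u$ and $v$. So all $c_s\ge0$. Moreover,

$$\sum_{s\in\sigma}c_sw(s)=b\cdot(\alpha u+\beta v)=\alpha\,b'\cdot u-1+\beta\,b\cdot v\le\alpha w(u)+\beta w(v)-1.$$

For $w_1(s)=w(s)-(a\cdot s)^+$ this reads $\sum_\sigma c_sw_1(s)\le\alpha w_1(u)+\beta w_1(v)$.

Take a representation of $x$ that is optimal for $w_1$. If it uses points $u,v$ on opposite sides of $H$, replace the largest possible multiple of $\alpha u+\beta v$ according to (3.1). This preserves optimality, removes $u$ or $v$, and adds only points of $H$. After finitely many steps all points used lie in one closed half-space bounded by $H$. Consequently $\widehat w_1(x)\ge\widehat w(x)-(a\cdot x)^+$. The reverse inequality follows from the sublinearity of $(a\cdot x)^+$. Hence

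$$\widehat w(x)=\widehat w_1(x)+(a\cdot x)^+.$$

Both summands are convex, so both are linear on every cone on which $\widehat w$ is linear. On each of the two chosen cones, $\widehat w_1(x)=b\cdot x$. Thus $\widehat w_1$ has fewer maximal cones of linearity, and the induction hypothesis applies. □

The next lemma describes the sets in question.

**Lemma 3.2.** A compact set $S\subset\Sigma_k$ satisfies the circuit condition if and only if $\operatorname{span}S=V_1\oplus\dots\oplus V_n$ with $S\subset\bigcup_lV_l$, where each $S_l=S\cap V_l$ has one of the following types. Here $r=\dim V_l$.

1. $S_l$ is a single point.
2. $r=3$, and $S_l$ lies on the relative boundary of its convex hull.
3. $V_l$ has a basis $o,w_1,\dots,w_{r-1}$ such that $S_l\subset\bigcup_i\{\alpha o+\beta w_i:\alpha\in\mathbb R,\ \beta\ge0\}$.
4. $S_l$ consists of points $u_i,u_i'$, $1\le i<r$, and possibly a point $o$. Here $o$ lies in every open segment $(u_i,u_i')$, and $o,u_1,\dots,u_{r-1}$ is a basis of $V_l$.

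*Proof.* Suppose that $S$ has this form. Every circuit lies in one $V_l$. In type 2, a violation of the condition would be a point in the interior of a triangle of three others, which is impossible.

In types 3 and 4 the points lie in planes through the axis $\mathbb Ro$, and these planes are independent modulo $o$. A circuit with one point off the axis in some plane therefore has at least two such points. Hence it consists either of three points of one plane, or of two points from each of two planes. In the second case, the coefficients within each pair have opposite signs for type 3 and equal signs for type 4. The circuit condition follows.

Conversely, assume the circuit condition and choose a decomposition into the largest possible number of nonzero subspaces. If $r\le2$, then $S_l$ has type 1 or 3. For $r\ge3$ we first show that $S_l$ has type 2 or

$$S_l\subset\bigcup_i\operatorname{span}(o,w_i)\quad\text{for a basis } o,w_1,\dots,w_{r-1}\text{ of }V_l. \tag{3.2}$$

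*The case $r=3$.* Suppose that $o\in S_l$ is in the relative interior of $\operatorname{conv}S_l$. The vectors $s-o$, $s\in S_l$, positively span a plane, but no three of them do. By Steinitz's theorem, four of them, lying on two lines, positively span it. A vector off these lines would positively span the plane together with two of the four. So there is no such vector, and (3.2) holds.

*The case $r\ge4$.* Choose a basis $e_1,\dots,e_r$ from $S_l$. The *pattern* of any further point of $S_l$ is the set of indices of its nonzero coordinates in this basis. Circuits have at most four points, so patterns are pairs or triples. By maximality of the decomposition they form a connected hypergraph on $\{1,\dots,r\}$.

If the patterns of distinct points $x,y$ share the index $i$, then $x-(x_i/y_i)y$ has at most two nonzero coordinates. Indeed, its expansion is the relation of a circuit in $\{x,y\}\cup\{e_j:j\ne i\}$. Therefore a pair that meets a triple is contained in it. Also, two different triples that meet share two indices, and the corresponding points are proportional on these indices.

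Suppose that all patterns are pairs. Points with patterns $\{1,2\},\{2,3\},\{3,4\}$ would form a circuit of five points with $e_1,e_4$. A connected graph on at least four vertices without a path of three edges is a star. Taking for $o$ the basis vector at its centre gives (3.2).

Suppose that there is a triple. Intersection is a transitive relation on the triples. By connectedness, the triples therefore intersect pairwise and cover all indices. So there are points $x,y$ with patterns $\{1,2,3\}$ and $\{1,2,4\}$, say. A triple not containing $\{1,2\}$ would, up to symmetry, be the pattern $\{1,3,4\}$ of a point $z$. After rescaling the vectors,

$$x=e_1+e_2+e_3,\qquad y=e_1+e_2+e_4,\qquad z=e_1+e_3+e_4.$$

Then $x+y-z=e_1+2e_2$ gives a circuit of five points. Hence all triples contain $\{1,2\}$, their points are proportional on these two indices, and $\{1,2\}$ is the only possible pair. This gives (3.2) with $o=x_1e_1+x_2e_2$ and $w_i=e_{i+1}$.

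*From (3.2) to types 3 and 4.* Each plane contains at least two points of $S_l$ off the axis, since otherwise $V_l$ could be decomposed further. If no plane has points on both sides of the axis, we have type 3.

Otherwise we may scale $o$ so that $o\in(u,u')$ for two points off the axis in one plane. Two points on the same side in another plane would form with $u,u'$ a circuit with $\{p,q\}=\{3,1\}$. Thus every other plane has exactly one point on each side. By symmetry the same is true of the first plane, and we have type 4. □

For vertex sets of polytopes, Lemma 3.2 returns the list of Herrmann and Joswig [10]: joins of simplices, polygons, prisms over simplices and cross polytopes.

Only type 2 allows infinitely many extreme points. We combine this with the classical fact that a compact convex planar set contains a polygon with $O(h^{-1/2})$ vertices at Hausdorff distance at most $h$, see Bronshtein and Ivanov [5].

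**Lemma 3.3.** Let the compact set $S$ satisfy the circuit condition. There is a constant $c$ with the following property. Put $n(h)=c$ if $\operatorname{conv}S$ is a polytope, and $n(h)=ch^{-1/2}$ otherwise. For $0<h\le1$ there are finite sets $A_h\subset S$ and $E_h\subset\mathbb R^k$ such that

- $\#A_h+\sum_{b\in E_h}|b|\le n(h)$;
- every point of $\operatorname{conv}S$ is within distance $h$ of $\operatorname{conv}A_h$;
- $b\cdot s\le0$ for all $b\in E_h$ and $s\in S$, and

$$\operatorname{dist}(x,\operatorname{cone}S)\le\sum_{b\in E_h}(b\cdot x)^++h,\qquad x\in\Sigma_k. \tag{3.3}$$

*Proof.* If $\operatorname{conv}S_l$ is a polytope, put its vertices into $A_h$. Otherwise approximate it by a polygon, and replace each vertex by at most three points of $S_l$ whose convex hull contains it.

Let $V_0$ be a complement of $\operatorname{span}S$, and put $C_0=\{0\}$ and $C_l=\operatorname{cone}S_l$ for $l\ge1$. For $x=\sum_{l\ge0}x^{(l)}$ with $x^{(l)}\in V_l$,

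$$\operatorname{dist}(x,\operatorname{cone}S)\le\sum_l\operatorname{dist}(x^{(l)},C_l)=\sum_l\max\{b\cdot x^{(l)}:b\in C_l^\circ,\ |b|\le1\},$$

where $C_l^\circ$ is the polar cone in $V_l$. The set in the last maximum is contained in $\operatorname{conv}(\{0\}\cup D_l)$ for a suitable $D_l\subset C_l^\circ$.

If $C_l$ is polyhedral, $D_l$ can be taken finite. Otherwise $C_l^\circ$ is a pointed cone in a three-dimensional space. Take for $D_l$ a compact planar base, and replace it by the vertices of a polygon inside it that approximates it to within a small constant multiple of $h$. The resulting linear forms, composed with the projections $x\mapsto x^{(l)}$, make up $E_h$.

If $\operatorname{conv}S$ is a polytope, all $C_l$ are polyhedral and the sets do not depend on $h$. □

## 4. ϕ-DIVERGENCES, BLACKWELL SUFFICIENCY, AND BOUNDS FOR THE DEFICIENCY

By (1.1), $\varepsilon(\mathcal M,\mathcal N)=0$ means that $D_\phi(Q\Pi_1,Q\Pi_2)\le D_\phi(P\Pi_1,P\Pi_2)$ for all convex ϕ and all priors. We now determine when this forces $\mathcal N$ to be a randomization of $\mathcal M$.

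**Theorem 4.1.** For a model $\mathcal M$ with finite parameter set, the following conditions are equivalent.

A) Every model $\mathcal N$ with $\varepsilon(\mathcal M,\mathcal N)=0$ is a randomization of $\mathcal M$.

B) Every three-point model $\mathcal N$ with $\varepsilon(\mathcal M,\mathcal N)=0$ is a randomization of $\mathcal M$.

C) $S$ satisfies the circuit condition.

D) There is a constant $c=c(\mathcal M)$ such that $\delta(\mathcal M,\mathcal N)\le c\,\varepsilon(\mathcal M,\mathcal N)^{2/3}$ for every $\mathcal N$.

*Proof.* The implications D) → A) → B) are immediate.

C) → D): We show that, with $n(h)$ from Lemma 3.3,

$$\delta(\mathcal M,\mathcal N)\le c\,\big(h+n(h)\,\varepsilon(\mathcal M,\mathcal N)\big),\qquad0<h\le1. \tag{4.1}$$

Here and below $c$ denotes constants that depend only on $\mathcal M$. Then D) follows with $h=\varepsilon^{2/3}$, or with $h\downarrow0$ if $\varepsilon=0$.

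Let $f$ be as in (2.1) with $\omega(f)\le1$. After subtracting $a_1\cdot x$, we may assume that $f$ is 1-Lipschitz. Fix a basis $S_*\subset S$ of $\operatorname{span}S$. For $\eta>0$ let $T\subset S$ be a finite η-net of $S$ that contains $S_*\cup A_h$.

Let $g$ be the envelope of $f|_T$. As $f$ is sublinear, $g\ge f$ on $\operatorname{cone}T$ and $g=f$ on $T$. By Theorem 3.1,

$$g(x)=b_0\cdot x+\sum_{j\ge1}(b_j\cdot x)^+,\qquad b_j\in\operatorname{span}S.$$

Replacing $b_j$ by $-b_j$ changes only the linear term. We may therefore assume $\sum_{v\in S_*}b_j\cdot v\le0$ for $j\ge1$. Since $S_*$ is a basis, it follows that

$$\min_{v\in S_*}b_j\cdot v\le-|b_j|/c,\qquad j\ge1. \tag{4.2}$$

Let $u\in T$ and $v\in S_*$. The convex function $t\mapsto g(v+t(u-v))$ on $[0,1]$ majorizes the corresponding restriction of $f$, with equality at both ends. Its slopes therefore lie in $[-2,2]$. Every $j\ge1$ with $b_j\cdot u>0>b_j\cdot v$ contributes the jump $b_j\cdot(u-v)$ to the slope, so these jumps sum to at most 4.

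Sum this bound over $v\in S_*$ and use (4.2). This gives the following estimate for $y\in T$, and Carathéodory's theorem extends it to the cone:

$$\sum_{j\ge1:\ b_j\cdot y>0}|b_j|\le c,\qquad y\in\operatorname{cone}T. \tag{4.3}$$

Since $g=f$ on $S_*$, we also get $|b_0|\le c$.

Let $J$ be the set of $j\ge1$ such that $b_j\cdot u>0$ for some $u\in A_h$, and put

$$G(x)=b_0\cdot x+\sum_{j\in J}(b_j\cdot x)^+,\qquad x\in\mathbb R^k.$$

By (4.3), $\sum_{j\in J}|b_j|\le c\,n(h)$. For the omitted indices, $b_j\cdot x\le h|b_j|$ on $\operatorname{conv}S$. A second use of (4.3) gives

$$g(y)-ch|y|\le G(y)\le g(y),\qquad y\in\operatorname{cone}T.$$

For $x\in\Sigma_k$ let $y$ be the nearest point of $\operatorname{cone}T$. Then $|y|\le1$ and $|x-y|\le\operatorname{dist}(x,\operatorname{cone}S)+c\eta$. By (4.3), $G$ has a subgradient of norm at most $c$ at $y$. Hence

$$f(x)\le g(y)+|x-y|\le G(x)+c|x-y|+ch.$$

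With (3.3) we obtain

$$f\le G_1+c(h+\eta)\ \text{ on }\Sigma_k,\qquad G_1(x)=G(x)+c\sum_{b\in E_h}(b\cdot x)^+.$$

On $S$ we have $G_1=G$. The function $G$ is $c\,n(h)$-Lipschitz and $G\le f$ on $T$, so $G_1\le f+c\,n(h)\eta$ on $S$. Applying (2.3) to $G_1$ yields

$$\int f\,\mathrm d(\nu-\mu)\le c\,\big(h+n(h)\varepsilon+n(h)\eta\big).$$

Letting $\eta\downarrow0$ and using (2.2) proves (4.1).

B) → C): Suppose that $S$ contains a circuit (2.5) with $p\ge3$. Put

$$x_i=\alpha_iu_i\quad(i=1,2,3),\qquad x_4=\sum_{i\ge4}\alpha_iu_i,\qquad x_5=\sum_j\beta_jv_j=x_1+x_2+x_3+x_4.$$

Choose $a_1,a_2,a_3$ orthogonal to $u_4,\dots,u_p,v_1,\dots,v_q$, with $a_i\cdot x_i=-2$ and $a_i\cdot x_j=1$ for distinct $i,j\le3$. This is possible because these values respect the only relation of the circuit. Let $f(x)=\max_ia_i\cdot x$.

For every $\eta>0$ there are measures $\kappa_1,\dots,\kappa_5$ with bounded μ-densities such that

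$$m(\kappa_l)=x_l+\eta(\mathbf 1\cdot x_l)\mathbf 1,\qquad\sum_l\int f\,\mathrm d\kappa_l=3+O(\eta). \tag{4.4}$$

If $x_4=0$, take $\kappa_4=0$. In all other cases, the definition of $x_l$ gives a discrete measure on $S$. Its $f$-integral is 1 for $l\le3$ and 0 for $l=4,5$. Spread each atom proportionally to μ over the ball of radius $r\le\eta$ around it. This changes $m$ by a vector $e\in\operatorname{span}S$ with $|e|=O(r)$. The matrix $\Gamma=\int xx^{\mathsf T}\mathrm d\mu$ is invertible on $\operatorname{span}S$. Add the measure with μ-density $\eta(\mathbf 1\cdot x_l)-(\Gamma^{-1}e)\cdot x$, which is nonnegative for small $r$. This proves (4.4).

Take $t>0$ so small that $\rho=\mu-t\sum_l\kappa_l\ge0$. Write $\rho=\rho_1+\rho_2+\rho_3$, with $\rho_i\ge0$ concentrated on $\{x:f(x)=a_i\cdot x\}$. Define

$$z_i=m\Big(\rho_i+t\sum_{j\le3,\ j\ne i}\kappa_j+\tfrac23t\kappa_4\Big)\in Z,\qquad i=1,2,3.$$

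By (4.4), $m(\kappa_5)=\sum_{l\le4}m(\kappa_l)$, and therefore $z_1+z_2+z_3=\mathbf 1$. The resulting three-point model has $\varepsilon=0$ by (2.4). However,

$$\int f\,\mathrm d\nu\ge\sum_ia_i\cdot z_i=\int f\,\mathrm d\rho+t(6+O(\eta)),\qquad\int f\,\mathrm d\mu=\int f\,\mathrm d\rho+t(3+O(\eta)).$$

For small η, (2.2) gives $\delta>0$, contrary to B). □

The last construction is modelled on Hlawka's inequality [12], which compares the three pairwise sums of three vectors with the vectors themselves and their total.

**Theorem 4.2.** For a model $\mathcal M$ with finite parameter set, the following conditions are equivalent.

A) There is a constant $c=c(\mathcal M)$ such that $\delta(\mathcal M,\mathcal N)\le c\,\varepsilon(\mathcal M,\mathcal N)$ for every $\mathcal N$.

B) $S$ satisfies the circuit condition and $\operatorname{conv}S$ is a polytope.

*Proof.* B) → A): Let $h\downarrow0$ in (4.1).

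A) → B): The circuit condition follows from Theorem 4.1. Suppose that $\operatorname{conv}S$ is not a polytope. Then some $\operatorname{conv}S_l$ of type 2 has infinitely many extreme points. All but finitely many of them lie in the relative interior of the polygon $\Sigma_k\cap V_l$.

Choose $2n$ of these, $n\ge2$, and keep every second one in cyclic order. The midpoint of any two retained points lies in the relative interior of $\operatorname{conv}S_l$. Moving the retained points slightly, we get $y_1,\dots,y_n\in\Sigma_k\cap V_l$ outside $C=\operatorname{cone}S$ whose pairwise midpoints lie in $C$. A linear form that is nonpositive on $C$ is thus positive at no more than one $y_i$.

Rescale the $y_i$ so that $\operatorname{dist}_\infty(y_i,C)=1$. Since

$$\operatorname{dist}_\infty(y,C)=\max\{a\cdot y:|a|_1\le1,\ a\cdot x\le0\text{ on }C\},$$

every sum of distinct $y_i$ has distance at most one from $C$.

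For small $t$ let $\mathcal N_t$ have $n+1$ outcomes with probability vectors $ty_1,\dots,ty_n$ and $\mathbf 1-t\sum_iy_i$. In a randomization of $\mathcal M$, the probability vector of each outcome belongs to $Z\subset C$. Hence $\delta(\mathcal M,\mathcal N_t)\ge nt/(2k)$.

As $t\downarrow0$, the sets $t^{-1}Z$ increase to a dense subset of $C$. Lemma 2.1 and $Z=\mathbf 1-Z$ therefore give $\varepsilon(\mathcal M,\mathcal N_t)\le2t$ for small $t$. So A) would imply $c\ge n/(4k)$ for every $n$, which is impossible. □

**Example 4.3.** The exponent 2/3 in Theorem 4.1 is optimal for every $k\ge3$. First let $k=3$, and let $o$ be the centre of $\Sigma_3$. Let $\lambda_r$ be the uniform distribution on the circle of radius $r$ around $o$ in the plane of $\Sigma_3$. For $r=1/4$ and $0<h\le1/10$ put

$$\mu=3\lambda_r,\qquad\nu=3\gamma\lambda_{r+h}+3(1-\gamma)\lambda_0.$$

Then $S$ has type 2. Up to sign, a nonconstant linear form on $\Sigma_3$ with $|a|_1\le1$ is a bounded positive multiple of $e\cdot(x-o)-t$. Here $e$ is a unit vector parallel to $\Sigma_3$ and $t\ge0$.

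Uniformly in $t\ge0$ and $1/4\le r'\le1/2$, the mean of $(r'\cos\alpha-t)^+$ over α lies between two positive multiples of $((r'-t)^+)^{3/2}$. Moreover,

$$((r+h-t)^+)^{3/2}\le2((r-t)^+)^{3/2}+2h^{3/2}.$$

For a sufficiently small fixed $\gamma>0$, Lemma 2.1 therefore gives $\varepsilon\le ch^{3/2}$.

On the other hand, $\operatorname{dist}(\cdot,\operatorname{cone}S)$ is a uniform limit on $\Sigma_3$ of functions (2.1) with $\omega\le6$. It vanishes on $S$ and is at least $h/c$ on the outer circle. By (2.2), $\delta\ge h/c'$ for a constant $c'$.

For $k>3$, add to both models $k-3$ distributions that are singular to all the others.

**Example 4.4.** Let $P_\theta(\mathrm dt)\propto e^{\lambda_\theta t}\,\xi(\mathrm dt)$, $\lambda_1<\dots<\lambda_k$, be members of an exponential family on $\mathbb R$. The determinants $\det(e^{\lambda_\theta t_j})$ are positive for $t_1<\dots<t_k$. Hence any $k+1$ support points of ξ give a circuit with alternating signs.

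For $k\ge4$, the conditions of Theorem 4.1 therefore hold if and only if ξ has at most $k$ support points. For $k=3$ they always hold. Taking the closure of the set of likelihood vectors causes no difficulty, because lying in the interior of a triangle is an open condition.

## 5. ϕ-DIVERGENCES AND THE EXACT VALUE OF THE DEFICIENCY

The *overlap graph* of $\mathcal M$ has vertex set Θ. Distinct $\theta,\theta'$ are joined if $P_\theta$ and $P_{\theta'}$ are not mutually singular, that is, if $s_\theta s_{\theta'}>0$ for some $s\in S$. A *star* consists of a centre joined to any number of leaves, possibly none. Thus a star describes one distribution that overlaps a family of mutually singular ones.

The following lemma produces models with δ > ε.

**Lemma 5.1.** Let $f(x)=\max_{i\le3}a_i\cdot x$ with $\omega(f)>0$. Let $T\subset S$ be finite, put $T_i=\{s\in T:a_i\cdot s=f(s)\}$, and assume that every $s\in T$ belongs to at least two of the $T_i$. Suppose that $y_1,y_2,y_3\in[-1,1]^k$ satisfy:

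(a) $y_1+y_2+y_3=0$ and $\sum_ia_i\cdot y_i=\omega(f)$;

(b) if $y_{i\theta}<0$, then $s_\theta>0$ for some $s\in T_i$;

(c) some vector of $\operatorname{span}T_i$ agrees with $y_i$ in all coordinates with $|y_{i\theta}|=1$.

Then $\delta(\mathcal M,\mathcal N)>\varepsilon(\mathcal M,\mathcal N)$ for some three-point model $\mathcal N$.

*Proof.* Small positive multiples of the vectors in (c) give coefficients $c_{is}$ and a number $q<1$ with

$$\Big|y_i-\sum_{s\in T_i}c_{is}s\Big|_\infty\le q,\qquad i=1,2,3.$$

By (b) we can fix $L\ge\max|c_{is}|$ such that $y_i+\frac L2\sum_{s\in T_i}s\ge0$ in every coordinate.

Let $\kappa_s$ be the normalized restriction of μ to the ball of radius $r$ around $s$. Then $|m(\kappa_s)-s|\le r$, and $m(\kappa_s)\ge s/2$ for small $r$. Take $t>0$ so small that

$$\rho=\mu-tL\sum_i\sum_{s\in T_i}\kappa_s\ge0.$$

Split $\rho=\rho_1+\rho_2+\rho_3$, with $\rho_i\ge0$ concentrated on $\{x:f(x)=a_i\cdot x\}$. The vectors

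$$z_i=m(\rho_i)+tL\sum_{s\in T_i}m(\kappa_s)+ty_i$$

are nonnegative and have sum $\mathbf 1$.

The measure $\rho_i+t\sum_{s\in T_i}(L+c_{is})\kappa_s$ lies between 0 and μ, because each $s$ belongs to at least two of the $T_i$. So (2.4) gives $\varepsilon\le t(q+O(r))$. By (a),

$$\int f\,\mathrm d\nu\ge\sum_ia_i\cdot z_i=\int f\,\mathrm d\mu+t(\omega(f)+O(r)).$$

Hence $\delta\ge t(1-O(r))$. The $O$-terms do not depend on $t$, and a small $r$ completes the proof. □

**Theorem 5.2.** For a model $\mathcal M$ with finite parameter set, the following conditions are equivalent.

A) $\delta(\mathcal M,\mathcal N)=\varepsilon(\mathcal M,\mathcal N)$ for every model $\mathcal N$.

B) $\delta(\mathcal M,\mathcal N)=\varepsilon(\mathcal M,\mathcal N)$ for every three-point model $\mathcal N$.

C) The overlap graph of $\mathcal M$ is a disjoint union of stars.

**Corollary 5.3.** If the overlap graphs of both $\mathcal M$ and $\mathcal N$ are disjoint unions of stars, then

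$$\Delta(\mathcal M,\mathcal N)=\sup_{\Pi_1,\Pi_2}\ \sup_{\phi\in\mathcal F}\big|D_\phi(P\Pi_1,P\Pi_2)-D_\phi(Q\Pi_1,Q\Pi_2)\big|.$$

*Proof.* The corollary follows by applying the theorem in both directions, and A) → B) is immediate.

C) → A): Let $f$ be as in (2.1) and put $A=\operatorname{conv}\{a_1,\dots,a_n\}$. Consider one star, with centre ζ, and let $[t_0,t_1]$ be the range of $a_\zeta$ on $A$. For $t$ in this interval define $b(t)\in\mathbb R^k$ by

$$b_\zeta(t)=t,\qquad b_\theta(t)=\max\{a_\theta:a\in A,\ a_\zeta\ge t\}\quad\text{for the leaves }\theta,$$

with all other coordinates zero. For a leaf, $b_\theta$ is concave, nonincreasing and piecewise linear. Thus $t\mapsto b(t)\cdot x$ is concave for $x\ge0$, and

$$g_\zeta(x):=\max_tb(t)\cdot x=b(t_0)\cdot x+\int_{t_0}^{t_1}(b'(t)\cdot x)^+\,\mathrm dt.$$

The integral is a finite sum of the kind in (2.3). Its total weight is

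$$\int_{t_0}^{t_1}|b'(t)|_1\,\mathrm dt\le\sum_{\theta\text{ in the star}}\Big(\max_ia_{i\theta}-\min_ia_{i\theta}\Big).$$

Let $g$ be the sum of the $g_\zeta$ over all stars. For $a\in A$, the vector $b(a_\zeta)$ majorizes $a$ on the coordinates of the star. Hence $f\le g$ on $\Sigma_k$.

A point $s\in S$ has positive coordinates in only one star, and there at most at the centre and at one leaf θ. Given $t$, let $a\in A$ attain $b_\theta(t)$. If no leaf occurs, take any $a\in A$ with $a_\zeta\ge t$. Then $b(t)\cdot s\le a\cdot s\le f(s)$. Thus $g=f$ on $S$, and (2.3) gives

$$\int f\,\mathrm d(\nu-\mu)\le\int g\,\mathrm d(\nu-\mu)\le\varepsilon(\mathcal M,\mathcal N)\,\omega(f).$$

Now A) follows from (2.2) and Lemma 2.1.

B) → C): Assume that C) fails. We verify the assumptions of Lemma 5.1.

Suppose first that some $s\in S$ has three positive coordinates, say $s_1,s_2,s_3$. Take $T=\{s\}$ and $a_i\cdot x=-x_i/s_i$. Let $y_{ii}=-1$, let $y_{i\theta}=\frac12$ for the other $\theta\le3$, and let $y_{i\theta}=0$ for $\theta>3$. Then $T_i=T$ for all $i$, and (a)–(c) hold.

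Otherwise every point of $S$ has at most two positive coordinates. The graph contains a triangle or a path of three edges. After relabelling, there are $u,v,w\in S$ whose positive coordinates are exactly $\{1,2\}$, $\{2,3\}$ and $\{3,l\}$, where $l=1$ or $l=4$. Put $T=\{u,v,w\}$ and

$$a_1\cdot x=\frac1{v_2}\Big(x_2-\frac{u_2}{u_1}x_1\Big),\qquad a_2\cdot x=\frac1{v_3}\Big(x_3-\frac{w_3}{w_l}x_l\Big),\qquad a_3=0.$$

Then $T_1\supset\{u,v\}$, $T_2\supset\{v,w\}$ and $T_3\supset\{u,w\}$. If $l=1$, we may assume $a_{11}\le a_{21}$ by exchanging the parameters 2 and 3.

For $l=4$ set

$$y_1=(-1,1,-\tfrac12,0),\qquad y_2=(0,-\tfrac12,1,-1),\qquad y_3=(1,-\tfrac12,-\tfrac12,1).$$

For $l=1$ keep only the first three entries. All remaining coordinates are zero. Conditions (a) and (b) follow by inspection of the coordinates.

For $l=4$, condition (c) holds because the pairs $(u,v)$, $(v,w)$ and $(u,w)$ are linearly independent on the coordinates $\{1,2\}$, $\{3,4\}$ and $\{1,4\}$, respectively. For $l=1$ the argument for $y_1$ is unchanged, while multiples of $v$ and $u$ serve for $y_2$ and $y_3$.

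In every case Lemma 5.1 contradicts B). □

**Remark 5.4.** For $k=2$, condition C) always holds. By Lemma 2.1 the mixtures can then be omitted, since only vectors $a$ with coordinates of opposite signs contribute. Corollary 5.3 thus reduces to formula (4.6) of Liese [14], whose testing version is due to Torgersen [19].
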